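# Bounded Distortion Costs a Factor of Two in Metric Learning at a Prescribed Superlogarithmic Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded-distortion metric learning (BDML), introduced by Liao, Shi, Ma, Zhu and Jia, reduces dimension by learning a Mahalanobis matrix of rank exactly $q$ whose nonzero eigenvalues are within a factor $K$ of one another. This paper determines the approximability of its pair-constrained form, for fixed $K$, when $q$ grows faster than the logarithm of the number $m$ of constraints. A randomized polynomial-time algorithm achieves ratio $2+\varepsilon$, and ratio $2-\varepsilon$ is NP-hard. If the output may have a larger fixed distortion $K'$, the threshold is $1+K/K'$. The hardness survives a loss of $c\ln m$ in rank, whereas a loss of $C\ln m$ permits ratio $1+\varepsilon$. In the same range of ranks, we also find the best guarantee for rounding a convex relaxation to a prescribed spectrum of distortion at most $K$. A fraction $\gamma$ of the margin can be kept at cost ratio $\omega$ when $\gamma<1/K$ and $\omega>1+\gamma$, and neither constant can be improved.

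## 1 Introduction

A low-rank Mahalanobis matrix can be written as $M=Q^\top\Lambda Q$, where $Q$ has $q$ orthonormal rows and $\Lambda$ is diagonal. Liao et al. [1] proposed learning both factors under a bound $K$ on the condition number of $\Lambda$, which they call the distortion. The objective keeps same-class neighbors close, and $m$ margin constraints keep different-class neighbors apart.

For fixed $\Lambda$, their Theorem 2 rounds a semidefinite program (SDP) with losses in margin, cost and orthogonality. In their worked example, the margin shrinks by a factor of order $m^2$ and the cost grows tenfold. The entries of $QQ^\top-I$ may be as large as $40q\sqrt d$ in dimension $d$. Once orthogonality is lost, $\Lambda$ no longer controls the distortion of the output.

Without a distortion bound, random projection gives ratio $1+\varepsilon$ as soon as $q$ is of order $\varepsilon^{-2}\ln m$ [2]. At such ranks, any remaining loss is caused by the distortion bound. We determine this loss for fixed $K$ and $q\ge C\ln m$, where $C$ depends on the distortion bounds and the accuracy.

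For a prescribed $\Lambda$, we give a rounding procedure with no orthogonality error. It keeps any fraction $\gamma<1/K$ of the margin at any cost ratio $\omega>1+\gamma$. Two examples show that both constants are optimal for every convex relaxation of the constraint on $M$.

When $\Lambda$ is learned as well, the approximation threshold is two, whatever the value of $K$. More generally, it is $1+K/K'$ when the output may have fixed distortion $K'\ge K$. This lower bound applies to all polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It depends on the rank being prescribed, and we show that the number of dimensions one must give up to escape it has order $\ln m$.

## 2 Related Work

For rank one, Luo, Sidiropoulos, Tseng and Zhang [3] proved that the SDP gap has order $m^2$. Karnin et al. [4] ruled out an approximation scheme for the corresponding furthest hyperplane problem. Larger ranks are easier when the spectrum is unconstrained. So, Ye and Zhang [2] give the approximation quoted above, and rank $\sqrt{2m}$ suffices for an exact solution [5]. Jain [6] recently used rank reduction to obtain the sharp Johnson–Lindenstrauss dimension. These results do not bound the condition number of the output. Our hardness result holds even at $q=m$.

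The closest rounding results concern fair principal component analysis. Tantipongpipat et al. [7] round the convex hull of the rank-$q$ projections and obtain ratio $1-O(\sqrt m/q)$ for the smallest of $m$ projected variances; see also [8]. That objective never gets worse when a direction is added. In BDML an added direction has a cost, which is the source of the factor two. We know of no earlier tight approximation bound for BDML.

Several tools are borrowed. Our rounding starts with randomized pipage rounding [9]. Encoding Label Cover as a linear subspace follows Guruswami, Raghavendra, Saket and Wu [10] and Briët, Regev and Saket [11]. They use smooth Label Cover, which we avoid by merging labels. Our vector-balancing lemma also follows from the covariance bound of Harshaw, Sävje, Spielman and Zhang [12]; we include a direct proof.

## 3 Pseudo-Metric Learning with Bounded Distortion

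We first fix notation. For symmetric matrices, $A\bullet A'=\operatorname{Tr}(AA')$, and $\|A\|$ is the operator norm. Eigenvalues $\lambda_j(A)$ are in decreasing order, and $\|v\|_A^2=v^\top Av$. For an index set $J$, we write $x(J)=\sum_{j\in J}x_j$. If $X$ is diagonal, $X_J$ is its part on $J$, padded with zeros where needed. All proofs are in the appendix.

### 3.1 Two Learning Problems

**Definition 1.** The *distortion* of a matrix $M\succeq0$ of rank $r\ge1$ is $\kappa(M)=\lambda_1(M)/\lambda_r(M)$.

An instance consists of $G\succeq0$ and $a_1,\dots,a_m\in\mathbb R^d$, with $m\ge2$. In [1], $G$ averages the outer products of same-class differences, and the $a_i$ are different-class differences. Any such lists arise from labeled data, by placing the pairs far apart and using one nearest neighbor.

The *cost* of $M$ is $G\bullet M$ and its *margin* is $\min_i\|a_i\|_M^2$. For $q\le d$, the joint problem is

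$$
\min_{M\succeq0}\ G\bullet M\quad\text{s.t.}\quad \|a_i\|_M^2\ge1\ \ \forall i,\qquad \operatorname{rank}M=q,\qquad \kappa(M)\le K. \tag{1}
$$

We omit the trace bound that [1] uses to keep the domain bounded. Theorem 3 preserves such a bound up to a factor $1+\varepsilon$.

For a positive diagonal $q\times q$ matrix $\Lambda$, let $\mathcal O(\Lambda)=\{Q^\top\Lambda Q: Q\in\mathbb R^{q\times d},\ QQ^\top=I\}$. The problem treated by Theorem 2 of [1] is

$$
\min_{M\in\mathcal O(\Lambda)}\ G\bullet M\quad\text{s.t.}\quad \|a_i\|_M^2\ge1\ \ \forall i. \tag{2}
$$

### 3.2 Convex Relaxations

We relax (2) by replacing $\mathcal O(\Lambda)$ with its convex hull. By Schur's theorem, $X$ lies in this hull exactly when its eigenvalue vector lies in the *permutahedron*, the convex hull of the permutations of $(\lambda_1(\Lambda),\dots,\lambda_q(\Lambda),0,\dots,0)$. This condition fixes the trace and bounds the sums of largest eigenvalues, so it has an SDP description of polynomial size.

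We relax (1) to the following SDP in $(X,H,\alpha)$:

$$
\min\ G\bullet X\quad\text{s.t.}\quad \|a_i\|_X^2\ge1\ \ \forall i,\quad 0\preceq H\preceq\alpha I,\quad \operatorname{Tr}H=q\alpha,\quad H\preceq X\preceq K\alpha I. \tag{3}
$$

**Proposition 1.** *Every feasible matrix of (1) is a feasible $X$ in (3). Every feasible $X$ in (3) factors as $X=SPS$, where $0\preceq P\preceq I$, $\operatorname{Tr}P=q$, $S\succ0$ and $\kappa(S^2)\le K$.*

For $G\succ0$, standard methods solve (3) to any relative accuracy in polynomial time. As is customary for SDP rounding, we describe the procedures with exact arithmetic, eigendecompositions and Gaussian samples.

### 3.3 Geometric Meaning of the Loss

Suppose that $G$ vanishes on $q-1$ coordinates and is the identity on the others. The range of any rank-$q$ matrix contains a unit vector $x$ supported on the costly coordinates. If the largest eigenvalue has to be large, the distortion bound prevents the learner from giving $x$ a negligible weight.

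An optimal solution may choose $x$ so that it also meets the margin constraints. An efficient learner may be unable to find such an $x$. It then pays once for the compulsory direction and a second time for the margins.

## 4 Rounding with Exact Orthogonality

The rounding has two stages. Let $\eta>0$ be a sufficiently small constant. Throughout, $O(\cdot)$ hides constants depending only on the distortion bounds.

### 4.1 Block Rounding

Scale so that $I\preceq\Lambda\preceq KI$, and choose a basis in which $X=\operatorname{diag}(x)$. The first stage handles all of $X$ except a part of logarithmic trace.

> **Algorithm 1: Block Rounding**
>
> 1. Draw a vertex $w$ of the permutahedron with $\mathbb Ew=x$ and $\operatorname{Cov}(w_i,w_j)\le0$ for $i\ne j$.
> 2. Form the class $J_0=\{j:x_j\le\eta^2\}$. Split the other indices into classes on which $x_j$ varies by a factor of at most $1+\eta$, using at most $h=2+\lceil\log_{1+\eta}(K/\eta^2)\rceil$ classes in total.
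> 3. Put $t=\ln(hm/\eta)$. Call a class $J$ *large* if $x(J)\ge hKt/\eta^3$. Let $R$ be the union of the other classes.
> 4. For each large class $J$:
>    - Abort unless $|w(J)-x(J)|\le\eta\,x(J)$. Let $\Lambda_J$ be the $k\times k$ diagonal matrix of the nonzero $w_j$, $j\in J$.
>    - If $J\ne J_0$, let $Q_J$ consist of $k$ rows of a uniformly random orthogonal matrix on $\mathbb R^J$.
>    - If $J=J_0$, let $W=x(J)^{-1/2}\Gamma X_J^{1/2}$, where $\Gamma$ is a standard Gaussian matrix with $k$ rows. Abort unless all $k$ singular values of $W$ are within $4\eta$ of $1$. Put $Q_J=(WW^\top)^{-1/2}W$.
> 5. Return $N=\bigoplus_{J\text{ large}}Q_J^\top\Lambda_JQ_J$ and $D=\operatorname{diag}(w)_R$.

On abort, we set $N=0$ and keep the same $D$.

**Lemma 1.** *Let $X\in\operatorname{conv}\mathcal O(\Lambda)$. Unless Algorithm 1 aborts, $N+D\in\mathcal O(\Lambda)$. For a constant $C_1=C_1(K,\eta)$,*

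$$
\operatorname{Tr}X_R\le C_1\ln m,\qquad \mathbb ED=X_R,\qquad \mathbb EN\preceq(1+O(\eta))(X-X_R).
$$

*With probability $1-O(\eta)$, the algorithm does not abort and $\|a_i\|_N^2\ge(1-O(\eta))\|a_i\|_{X-X_R}^2$ for all $i$.*

### 4.2 Tilting the Range

The second stage imitates adding a matrix $Y$ of small trace to a matrix $M_0$, without changing the spectrum of $M_0$. It does so by tilting the rows toward the range of $Y$.

> **Algorithm 2: Tilting**
>
> 1. Write $M_0=Q_0^\top\Lambda Q_0$, where $Q_0$ has $r=\operatorname{rank}M_0$ orthonormal rows.
> 2. Draw a standard Gaussian $\Gamma\in\mathbb R^{r\times d}$ and put $Z=(1-\eta)(\operatorname{Tr}\Lambda)^{-1/2}\,\Gamma Y^{1/2}$.
> 3. If $\|Z\|>1$, abort and set $M=0$.
> 4. Put $Q=(I-ZZ^\top)^{1/2}Q_0+Z$ and return $M=Q^\top\Lambda Q$.

**Lemma 2.** *For each $\kappa_0\ge1$ there is $\delta=\delta(\kappa_0,\eta)>0$ with the following property. Let $M_0\succeq0$ have rank $r$ and distortion at most $\kappa_0$, and put $\bar\lambda=\operatorname{Tr}M_0/r$. Suppose that*

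$$
M_0Y=0,\qquad 0\preceq Y\preceq\bar\lambda I,\qquad \operatorname{Tr}Y/\bar\lambda+\ln m\le\delta r.
$$

*Then $\mathbb EM\preceq(1+O(\eta))(M_0+Y)$. With probability $1-O(\eta)$, the matrix $M$ has the spectrum of $M_0$ and $\|a_i\|_M^2\ge(1-O(\eta))\|a_i\|_{M_0+Y}^2$ for all $i$.*

### 4.3 The Optimal Guarantee

Combining the two stages gives the following guarantee for problem (2).

**Theorem 1.** *Fix $K\ge1$, $0<\gamma<1/K$ and $\omega>1+\gamma$. There is a constant $C$ such that the following holds whenever $q\ge C\ln m$ and $\kappa(\Lambda)\le K$. Given $X\in\operatorname{conv}\mathcal O(\Lambda)$, a randomized polynomial-time algorithm finds, with probability at least $2/3$, a matrix $M\in\mathcal O(\Lambda)$ with*

$$
\|a_i\|_M^2\ge\gamma\|a_i\|_X^2\quad\forall i,\qquad G\bullet M\le\omega\,G\bullet X .
$$

The next theorem shows that only the boundary of this region is left undecided.

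**Theorem 2.** *Fix $K\ge1$ and $\gamma,\omega>0$ such that $\gamma>1/K$ or $\omega<1+\gamma$. For every sufficiently large $q$ there is a feasible instance of (2), with $\kappa(\Lambda)\le K$ and $m$ independent of $q$, that has the following property. Some $X\in\operatorname{conv}\mathcal O(\Lambda)$ has margin $1$, but no $M\in\mathcal O(\Lambda)$ has both margin at least $\gamma$ and cost at most $\omega\,G\bullet X$.*

*Remark.* Theorem 2 applies to every relaxation that replaces $\mathcal O(\Lambda)$ by a convex superset. Rescaling the output to restore its margin gives cost ratio $\omega/\gamma$. The infimum of this ratio over the achievable pairs is $K+1$.

The relaxation in Proposition 2 of [1] is weaker than the convex hull and has unbounded gap. Take $q=d=2$, $\Lambda=I$, $G=e_2e_2^\top$ and all $a_i=e_1$. The only matrix in $\mathcal O(\Lambda)$ has cost $1$, whereas the lifted matrix $e_1e_1^\top\otimes I_2$ is feasible for that relaxation at cost $0$. The orthogonality error in [1] therefore cannot be removed without changing the relaxation.

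## 5 Approximation Threshold for BDML

When the spectrum is also learned, Proposition 1 reduces the rounding to the case of projections. This removes the dependence of the ratio on $K$.

**Theorem 3.** *Fix $1\le K\le K'$ and $\varepsilon>0$. There is a constant $C$ such that the following holds whenever $q\ge C\ln m$. Given a feasible $X$ of (3), a randomized polynomial-time algorithm finds each of the following with probability at least $2/3$:*

*(a) a matrix of rank exactly $q$, distortion at most $K'$ and cost at most $(1+K/K'+\varepsilon)\,G\bullet X$;*

*(b) a matrix of rank between $q-C\ln m$ and $q$, distortion at most $K$ and cost at most $(1+\varepsilon)\,G\bullet X$.*

*Both matrices are positive semidefinite, with margin at least $1$ and trace at most $(1+\varepsilon)\operatorname{Tr}X$.*

For a matching lower bound, it is not enough that the compulsory directions of Section 3.3 violate a few constraints. Those constraints might be cheap to repair. The next lemma makes the repair almost as expensive as an entire solution.

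**Lemma 3.** *For every $\varepsilon>0$ there is an algorithm with the following behavior. Given a 3-CNF formula $\varphi$ and an integer $B\ge1$, it runs in time polynomial in $|\varphi|2^B$ and lists at least $4^B$ vectors $a\in\mathbb R^n$. Each is a rational vector times the square root of a rational number.*

*(i) If $\varphi$ is satisfiable, some orthogonal projection $\Pi$ of rank $B$ has $\|a\|_\Pi^2=1$ for every listed $a$.*

*(ii) Otherwise, for all $L_1,L_2\succeq0$ with $\operatorname{rank}L_1\le B$, some listed $a$ satisfies*

$$
B\,\|a\|_{L_1+L_2}^2\le\operatorname{Tr}L_2+\varepsilon\operatorname{Tr}(L_1+L_2).
$$

**Theorem 4.** *Fix rationals $1\le K\le K'$ and $\varepsilon>0$, and a polynomial-time computable integer function with $\ln m\le q(m)\le m$. There is $c>0$ such that, on rational instances with $G\succ0$ and $q=q(m)$, it is NP-hard to distinguish the following cases:*

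- *problem (1) has a feasible solution of cost at most $1$;*
- *every $M\succeq0$ with margin at least $1$, rank at least $q-c\ln m$ and distortion at most $K'$ has cost at least $1+K/K'-\varepsilon$.*

*For problem (2) with $\Lambda=I$ and fixed $\gamma\in(0,1]$, it is likewise NP-hard to distinguish optimal cost at most $1$ from the case where margin $\gamma$ requires cost at least $1+\gamma-\varepsilon$.*

*Remark.* Suppose that $q/\ln m\to\infty$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Theorems 3(a) and 4 then identify $1+K/K'$ as the approximation threshold, which is two when the distortion bound is enforced. Theorems 3(b) and 4 show that beating it by a constant requires a rank loss of order $\ln m$, and that such a loss suffices.

One could instead leave the rank free in (1). The benchmark then includes solutions of very small rank, and the problem becomes harder.

**Proposition 2.** *Fix $K'\ge1$ and $A>1$. It is NP-hard to distinguish instances with a rank-one matrix of margin at least $1$ and cost at most $1$ from instances where every matrix of margin at least $1$ and distortion at most $K'$, of any rank, has cost at least $A$.*

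## 6 Conclusions

For fixed distortion and a prescribed rank well above $\ln m$, pair-constrained BDML has approximation threshold two. If the spectrum is also prescribed, the worst-case loss of convex relaxation is $K+1$ after rescaling. We have not determined the thresholds for $q=O(\ln m)$ or for triplet constraints. The margin limit $1/K$ is proved only relative to convex relaxations, and it remains open whether other polynomial-time algorithms can pass it.

## 7 Appendix

### 7.1 Proofs in Section 3

**Proof of Proposition 1.** For a feasible $M$ of (1), take $X=M$ and $\alpha=\lambda_q(M)$. Let $H$ be $\alpha$ times the projection onto the range of $M$. This triple is feasible in (3).

Now let $(X,H,\alpha)$ be feasible in (3). Then $X\ne0$, so $\alpha>0$. Write $X=\operatorname{diag}(x)$ with $x$ decreasing. Monotonicity of eigenvalues gives $\lambda_j(H)\le\min(x_j,\alpha)$, and hence $\sum_j\min(x_j/\alpha,1)\ge q$. By continuity, some $\ell\ge\alpha$ satisfies $\sum_j\min(x_j/\ell,1)=q$. Set

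$$
P=\operatorname{diag}\big(\min(x_j/\ell,1)\big),\qquad S^2=\operatorname{diag}\big(\max(x_j,\ell)\big).
$$

Then $X=SPS$. Since $x_j\le K\alpha\le K\ell$, we also have

$$
\ell I\preceq S^2\preceq K\ell I,\qquad \operatorname{Tr}X=\ell q+\operatorname{Tr}(S^2-\ell I). \tag{4}
$$

∎

### 7.2 Proofs in Section 4

**Proof of Lemma 1.** We first implement step 1. Every edge of the permutahedron is parallel to some $e_i-e_j$. Start at $x$. While the current point is not a vertex, choose such a direction within its minimal face. Move to one end of the maximal segment in that direction, with probabilities that preserve the mean.

Each move lowers the dimension of the face, so at most $d$ moves are needed. Each move can be found by linear programming. A product of two distinct coordinates is concave along every direction $e_i-e_j$, so its expectation never increases. This proves the covariance condition. Since $0\le w_j\le K$, it follows that

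$$
\operatorname{Var}w(J)\le\sum_{j\in J}\mathbb Ew_j^2\le K\,x(J).
$$

By Chebyshev's inequality, all large classes pass the first test of step 4 with probability at least $1-\eta$.

We have $\mathbb ED=X_R$ and $x(R)\le h^2Kt/\eta^3\le C_1\ln m$. Every $Q_J$ has orthonormal rows, so $N+D\in\mathcal O(\Lambda)$.

Condition on a $w$ that passes the tests, and fix a large class $J$ and a vector $a\in\mathbb R^J$. Then

$$
k\le2x(J),\qquad |J|\ge k\ge\frac{\operatorname{Tr}\Lambda_J}{\|\Lambda_J\|}\ge\frac{t}{2\eta^3}. \tag{5}
$$

*Case $J\ne J_0$.* The expectation of $Q_J^\top\Lambda_JQ_J$ is $(w(J)/|J|)I$, which is within a factor $1+O(\eta)$ of $X_J$. Moreover, $\|Q_Ja\|_{\Lambda_J}^2$ has the law of

$$
\|a\|^2\,\frac{g^\top(\Lambda_J\oplus0)g}{\|g\|^2},\qquad g\sim\mathcal N(0,I_{|J|}).
$$

Apply Lemma 5 to the numerator and the denominator, using (5). With probability at least $1-4e^{-t}$, this quantity is at least $(1-O(\eta))\|a\|_{X_J}^2$.

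*Case $J=J_0$.* Here $\|X_J\|\le\eta^2$. By Lemma 6, with probability at least $1-2e^{-t}$, the singular values of $W$ differ from $1$ by at most

$$
\eta\,\frac{\sqrt k+1+\sqrt{2t}}{\sqrt{x(J)}}\le4\eta .
$$

Whenever the singular value test is passed, $\|Q_Ja-Wa\|\le O(\eta)\|Wa\|$. As $\kappa(\Lambda_J)\le K$, this gives $\|Q_Ja\|_{\Lambda_J}=(1\pm O(\eta))\|Wa\|_{\Lambda_J}$.

The vector $Wa$ is a centered Gaussian with covariance $(\|a\|_{X_J}^2/x(J))I_k$. Thus $\|Wa\|_{\Lambda_J}^2$ has mean $(1\pm\eta)\|a\|_{X_J}^2$. By Lemma 5 and (5), it is within a factor $1\pm O(\eta)$ of its mean with probability at least $1-2e^{-t}$.

Since $N$ is block diagonal and vanishes on abort, summing over the classes proves the bound on $\mathbb EN$. A union bound over the classes and the $m$ vectors adds failure probability $O(hme^{-t})=O(\eta)$. ∎

**Proof of Lemma 2.** Scale so that $\bar\lambda=1$. Then $\operatorname{Tr}\Lambda=r$ and $\kappa_0^{-1}I\preceq\Lambda\preceq\kappa_0I$. Put $t=\ln(m/\eta)$. Since $m\ge2$, choosing $\delta$ small makes $1/r$, $t/r$ and $\operatorname{Tr}Y/r$ as small as we wish. Lemma 6 then gives, with probability at least $1-2e^{-t}$,

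$$
\|Z\|\le(1-\eta)\Big(1+\frac{\sqrt{\operatorname{Tr}Y}+1+\sqrt{2t}}{\sqrt r}\Big)\le1 .
$$

The hypothesis $M_0Y=0$ implies $Q_0Z^\top=0$. Hence $QQ^\top=(I-ZZ^\top)+ZZ^\top=I$, and the spectrum is preserved.

When $\|Z\|\le1$, let $\Delta=I-(I-ZZ^\top)^{1/2}$. The inequality $(1-\sqrt{1-s})^2\le s$ on $[0,1]$ gives $\Delta^2\preceq ZZ^\top$. Fix $a$, and put $v=Q_0a$, $\alpha=\|a\|_{M_0}^2=\|v\|_\Lambda^2$ and $\beta=\|a\|_Y^2$. Then

$$
Qa=v+Za-\Delta v,\qquad \|\Delta v\|_\Lambda^2\le\kappa_0\|Z^\top v\|^2 .
$$

The vectors $Za$ and $Z^\top v$ are centered Gaussians. Their covariances are $(1-\eta)^2\beta I/r$ and $(1-\eta)^2\|v\|^2Y/r$, respectively, where $\|v\|^2\le\kappa_0\alpha$. Therefore

$$
\mathbb E\|v+Za\|_\Lambda^2\le\alpha+\beta,\qquad \kappa_0\,\mathbb E\|Z^\top v\|^2\le\kappa_0^2\delta\alpha .
$$

Minkowski's inequality yields $\mathbb E\|a\|_M^2\le(1+\kappa_0\sqrt\delta)^2(\alpha+\beta)$, which is the bound on $\mathbb EM$.

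By Lemma 5 and the scalar Gaussian tail bound, the following hold together with probability at least $1-6e^{-t}$, provided $\delta$ is small:

$$
\begin{aligned}
\|Za\|_\Lambda^2&\ge(1-3\eta)\beta,\\
|v^\top\Lambda Za|&\le\sqrt{2t\kappa_0\alpha\beta/r}\le\eta(\alpha+\beta),\\
\kappa_0\|Z^\top v\|^2&\le\kappa_0^2\alpha\,(2\operatorname{Tr}Y+3t)/r\le\eta^2\alpha .
\end{aligned}
$$

If there is no abort, they imply $\|Qa\|_\Lambda\ge(\sqrt{1-5\eta}-\eta)\sqrt{\alpha+\beta}$. A union bound over the $a_i$ completes the proof. ∎

**Proof of Theorem 1.** The statement is invariant under a common scaling of $X$ and $\Lambda$, so assume $I\preceq\Lambda\preceq KI$. Choose $\gamma'\in(\gamma,1/K)$ with $1+\gamma'<\omega$. Run Algorithm 1 and put

$$
Y=\gamma'X_{\{j\in R:\ w_j=0\}} .
$$

Then $(N+D)Y=0$, $Y\preceq I$ and $\operatorname{Tr}Y\le C_1\ln m$. If $w_j\neq0$, then $w_j\ge1\ge\gamma'x_j$. Consequently

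$$
D+Y\succeq\gamma'X_R,\qquad \mathbb E(D+Y)\preceq(1+\gamma')X_R .
$$

For $C$ large, Lemma 2 applies to $M_0=N+D$ and $Y$. Set $M=0$ if either stage aborts. The two lemmas give $\mathbb EM\preceq(1+O(\eta))(1+\gamma')X$. With probability $1-O(\eta)$, they also give $M\in\mathcal O(\Lambda)$ and $\|a_i\|_M^2\ge(1-O(\eta))\gamma'\|a_i\|_X^2$ for all $i$.

By Markov's inequality, the cost is at most $1+\sqrt\eta$ times its mean with probability at least $\sqrt\eta/2$. For small $\eta$, one trial therefore meets all the requirements with probability at least $\sqrt\eta/4$. The requirements can be checked, so a constant number of trials suffices. ∎

**Proof of Theorem 2.** *Case $\gamma>1/K$.* Let $\Lambda$ have $b<q$ entries equal to $K$ and the rest equal to $1$. Put $s=(bK+1)/(b+1)$. Work in $\mathbb Re_0\oplus\mathbb R^{b+1}\oplus\mathbb R^{q-b-1}$ with $G=e_0e_0^\top$. The constraint vectors are $e_0+s^{-1/2}u$, where $u$ ranges over a finite $\eta$-net of the unit sphere of $\mathbb R^{b+1}$. Any diagonal matrix in $\mathcal O(\Lambda)$ with a nonzero $e_0$ entry is feasible for (2).

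The matrix $X=0\oplus sI\oplus I$ lies in $\operatorname{conv}\mathcal O(\Lambda)$ and has margin $1$ and cost $0$. Suppose that $M\in\mathcal O(\Lambda)$ has cost $0$, so $Me_0=0$. Some unit $v\in\mathbb R^{b+1}$ is orthogonal to the top $b$ eigenvectors of $M$, and then $\|v\|_M\le1$. The nearest net point shows that the margin of $M$ is at most $(1+\eta\sqrt K)^2/s$. This is below $\gamma$ for large $b$ and small $\eta$.

*Case $\omega<1+\gamma$.* Let $\Lambda=I_q$, and work in $\mathbb R^{q-1}\oplus\mathbb R^n$ with $G=0\oplus I$. The constraint vectors are $\sqrt n\,u$, where $u$ ranges over a finite $\eta$-net of the unit sphere of $\mathbb R^n$. Problem (2) is feasible for $q\ge n$. The matrix $X=I\oplus I/n$ lies in the convex hull and has margin $1$ and cost $1$.

A rank-$q$ projection $M$ fixes some unit vector $x\in\mathbb R^n$. If its cost is at most $\omega$, then some unit $v\in\mathbb R^n$ orthogonal to $x$ has $\|v\|_M^2\le(\omega-1)/(n-1)$. The margin of $M$ is therefore at most

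$$
\Big(\sqrt{n(\omega-1)/(n-1)}+\eta\sqrt n\Big)^2 .
$$

This is below $\gamma$ when we take first $n$ large and then $\eta$ small. ∎

### 7.3 Proofs in Section 5

**Proof of Theorem 3.** Write $X=SPS$ as in Proposition 1, with $P=\operatorname{diag}(p)$. Run Algorithm 1 on $P$, with $\Lambda=I_q$ and constraint vectors $Sa_i$. Now $w$ is a $0/1$ vector. Abort also if $w(R)>C_1\eta^{-1}\ln m$, which has probability at most $\eta$. Take $C$ large enough that $C_1\eta^{-1}\ln m\le\eta q$.

For (a), put $\theta=K/K'$ and define diagonal matrices supported on $R$ by

$$
D'_{jj}=w_j\big(\theta+(1-\theta)p_j\big),\qquad Y_{jj}=(1-\eta)(1-w_j)p_j .
$$

Then $D'+Y\succeq(1-\eta)P_R$, and

$$
\mathbb E(D'+Y)_{jj}\le p_j\big(1+\theta(1-p_j)\big)\le(1+\theta)p_j .
$$

The matrix $M_0=N+D'$ has rank $q$. Its nonzero eigenvalues lie in $[\theta,1]$, and their mean is at least $1-w(R)/q\ge1-\eta$. Thus Lemma 2 applies to $M_0$ and $Y$ when $C$ is large.

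For (b), apply Lemma 2 to $M_0=N$ and $Y=P_R$. Here $M_0$ is a projection of rank $q-w(R)$, which is at least both $(1-\eta)q$ and $q-C\ln m$.

Let $M'$ be the output, with $M'=0$ on abort. Then $\mathbb EM'\preceq(1+O(\eta))\rho P$, where $\rho=1+\theta$ in (a) and $\rho=1$ in (b). With probability $1-O(\eta)$, the matrix $SM'S$ has margin at least $1-O(\eta)$.

The matrix $SM'S$ has the same eigenvalues as $M'^{1/2}S^2M'^{1/2}$, which lies between $\ell M'$ and $K\ell M'$ by (4). Hence it has the rank of $M'$ and distortion at most $K\kappa(M')$, as required in both parts. Since $M'\preceq I$ and $\operatorname{Tr}M'\le q$, equation (4) also gives $\operatorname{Tr}(SM'S)\le\operatorname{Tr}X$.

Multiply $SM'S$ by $1+O(\eta)$ to restore the margin. Markov's inequality and repetition finish the proof, as for Theorem 1. ∎

Before proving Lemma 3, we need a balancing lemma.

**Lemma 4 (Balancing; cf. [12]).** *Let $x_1,\dots,x_k\in\mathbb R^B$, let $y_1,\dots,y_k$ lie in any Euclidean space, and let $0<\eta\le1$. There are signs $\xi_j$ with*

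$$
\Big\|\sum_j\xi_jx_j\Big\|^2+\Big\|\sum_j\xi_jy_j\Big\|^2\le\frac{2B}{\eta}\max_j\|x_j\|^2+(1+\eta)\sum_j\|y_j\|^2 .
$$

*Proof.* By continuity, assume that all $y_j\ne0$. Let $s$ minimize the quadratic form

$$
f(s)=\Big\|\sum_js_jy_j\Big\|^2-(1+\eta)\sum_js_j^2\|y_j\|^2
$$

over $\{s\in[-1,1]^k:\sum_js_jx_j=0\}$. Then $f(s)\le f(0)=0$. Let $F=\{j:|s_j|<1\}$.

By minimality, $f(u)\ge0$ for all $u$ supported on $F$ with $\sum_ju_jx_j=0$. These vectors form a space of dimension at least $|F|-B$. So the Gram matrix of the unit vectors $y_j/\|y_j\|$, $j\in F$, has at least $|F|-B$ eigenvalues that are at least $1+\eta$. Its trace is $|F|$, whence $|F|\le2B/\eta$.

Choose independent signs with means $s_j$. Then

$$
\mathbb E\Big\|\sum_j\xi_jx_j\Big\|^2\le|F|\max_j\|x_j\|^2,\qquad
\mathbb E\Big\|\sum_j\xi_jy_j\Big\|^2=f(s)+\sum_j(1+\eta s_j^2)\|y_j\|^2 .
$$

Adding the two proves the lemma. ∎

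**Proof of Lemma 3.** We use the hardness of Label Cover [13]. For every $\nu>0$ there are a finite alphabet $\Sigma$ and a polynomial-time reduction from 3-SAT to bipartite graphs $(U,V,E)$, without isolated vertices, carrying maps $\pi_e:\Sigma\to\Sigma$. A labeling satisfies an edge $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise none satisfies more than a fraction $\nu$ of them.

Let $1/\eta$ be a large integer, and take $\nu=\eta^{10}/2$.

*Construction.* Let $\mathcal Z$ be the space of real arrays indexed by $(U\cup V)\times\Sigma$ that satisfy

$$
z_{v,\tau}=\sum_{\sigma:\,\pi_e(\sigma)=\tau}z_{u,\sigma}\qquad\text{for all }e=(u,v)\text{ and }\tau\in\Sigma. \tag{6}
$$

Give it the Euclidean norm defined by the following average over edges:

$$
\|z\|^2=\mathbb E_{e=(u,v)}\Big[(1-\eta)\sum_\sigma z_{u,\sigma}^2+\eta\sum_\tau z_{v,\tau}^2\Big].
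$$

For each $u\in U$, each nonempty $T\subseteq\{1,\dots,B\}$ and each $\xi\in\{\pm1\}^{T\times\Sigma}$, list the vector $a\in\mathcal Z^B$ defined by

$$
\langle a,(z^1,\dots,z^B)\rangle=|T|^{-1/2}\sum_{b\in T}\sum_\sigma\xi_{b,\sigma}\,z^b_{u,\sigma}.
$$

The list has between $4^B$ and $|U|(2^{|\Sigma|}+1)^B$ entries.

To obtain coordinates, write down $1/\eta-1$ copies of $z_u$ and one copy of $z_v$ for every edge, and multiply by $\sqrt{\eta/|E|}$. This embeds $\mathcal Z^B$ isometrically as a rational subspace of some $\mathbb R^n$. Each $a$ is then the projection of an integer vector onto that subspace, times the square root of a rational number.

*Completeness.* The indicator array of a satisfying labeling is a unit vector of $\mathcal Z$. Let $\Pi$ project onto the span of its $B$ copies in $\mathcal Z^B$. Each $b\in T$ contributes $1/|T|$ to $\|a\|_\Pi^2$, which proves (i).

*Soundness.* Compressing $L_1$ and $L_2$ to $\mathcal Z^B$ preserves their values on the listed vectors and increases neither trace nor rank. So assume that they act on $\mathcal Z^B$. The case $L_1+L_2=0$ is trivial, and otherwise we scale so that $\operatorname{Tr}(L_1+L_2)=B$. Let $\mu=\min_a\|a\|_{L_1+L_2}^2$.

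Write $L_1=\sum_{i=1}^Bf_if_i^\top$ and $L_2=\sum_ig_ig_i^\top$ with $f_i,g_i\in\mathcal Z^B$. For a copy $b$, a vertex $u\in U\cup V$ and a label $\sigma$, collect the corresponding entries of the $f_i$ into a vector $x^b_{u,\sigma}\in\mathbb R^B$. Define $y^b_{u,\sigma}$ from the $g_i$ in the same way, and put $z^b_{u,\sigma}=(x^b_{u,\sigma},y^b_{u,\sigma})$. These vectors satisfy (6), and

$$
|T|\,\|a\|_{L_1+L_2}^2=\Big\|\sum_{b\in T}\sum_\sigma\xi_{b,\sigma}z^b_{u,\sigma}\Big\|^2. \tag{7}
$$

For $e=(u,v)$, define the *mass* of the pair $(b,e)$ as

$$
(1-\eta)\sum_\sigma\|z^b_{u,\sigma}\|^2+\eta\sum_\tau\|z^b_{v,\tau}\|^2 .
$$

Its average over all pairs is $1$. In copy $b$, call a label $\sigma$ of $u\in U$ *heavy* if $\|z^b_{u,\sigma}\|^2>\eta^2$. Call a label $\tau$ of $v\in V$ *heavy* if $\|z^b_{v,\tau}\|^2>\eta^4$. The pair $(b,e)$ is *good* if its mass is at most $1/\eta$ and $\pi_e$ maps no heavy label of $u$ to a heavy label of $v$.

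Most pairs are good. By Markov's inequality, at most a fraction $\eta$ have mass above $1/\eta$. For any other pair, $u$ has at most $2\eta^{-3}$ heavy labels and $v$ has at most $\eta^{-6}$. Fix $b$, and give each vertex an independent uniformly random heavy label, or an arbitrary label if it has none. An edge that has mass at most $1/\eta$ but is not good is then satisfied with probability at least $\eta^9/2$. Such edges therefore form a fraction at most $2\nu/\eta^9=\eta$. Writing $T_e=\{b:(b,e)\text{ is good}\}$, we obtain

$$
\mathbb E_e|T_e|\ge(1-2\eta)B. \tag{8}
$$

Now fix $e=(u,v)$. For each $b\in T_e$, partition $\Sigma$ into *cells*. Each fiber of $\pi_e$ that contains a heavy label of $u$ is one merged cell, and every remaining label is a cell by itself. Assign to a cell the sum of its vectors $z^b_{u,\sigma}$.

An unmerged cell has squared norm at most $\eta^2$. By (6), the vector of a merged cell is some $z^b_{v,\tau}$, and $\tau$ is not heavy because the pair is good. So a merged cell has squared norm at most $\eta^4$. There are at most $2\eta^{-3}B$ merged cells. The squared norms of the $y$-parts of all cells thus sum to at most $Y_e+2\eta B$, where

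$$
Y_e=\sum_{b=1}^B\sum_\sigma\|y^b_{u,\sigma}\|^2 .
$$

Apply Lemma 4 to all these cells together, and give each label the sign of its cell. By (7),

$$
|T_e|\,\mu\le2\eta B+(1+\eta)(Y_e+2\eta B)\le(1+\eta)Y_e+5\eta B .
$$

This also holds when $T_e$ is empty. Average over $e$, using (8) and $\mathbb E_eY_e\le\operatorname{Tr}L_2/(1-\eta)$. Since $\operatorname{Tr}L_2\le B$, we get $B\mu\le\operatorname{Tr}L_2+O(\eta)B$. This is (ii) for small $\eta$. ∎

**Proof of Theorem 4.** Apply Lemma 3 with accuracy $\eta$ and $B=\lceil\log_2|\varphi|\rceil$. Let $m$ be one more than the length of the list. Then $B<\ln m\le C_2B$ for a constant $C_2=C_2(\eta)$, and so $q>B$. Put $c=\eta/C_2$.

Work in $\mathbb R^{q-B}\oplus\mathbb R^n$ with $G=0\oplus I$. The constraint vectors are the listed vectors, placed in $\mathbb R^n$, together with $K^{-1/2}e_1\in\mathbb R^{q-B}$. If $\varphi$ is satisfiable, then $KI\oplus\Pi$ is feasible for (1) and has cost $B$.

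Suppose that $\varphi$ is unsatisfiable, and put $j=\lfloor c\ln m\rfloor\le\eta B$. Let $M\succeq0$ have rank at least $q-j$, margin at least $\gamma$, and all nonzero eigenvalues at least $\theta$. Its range meets $0\oplus\mathbb R^n$ in dimension at least $B-j$. Let $\Pi'$ project onto a $(B-j)$-dimensional subspace of this intersection. Then $M\succeq\theta\Pi'$.

Let $L$ be the block of $M$ on $\mathbb R^n$, so that $G\bullet M=\operatorname{Tr}L$. Lemma 3(ii), with $L_1=\theta\Pi'$ and $L_2=L-L_1$, gives

$$
\gamma B\le(1+\eta)\operatorname{Tr}L-\theta(B-j).
$$

Therefore

$$
G\bullet M\ge\frac{\gamma+(1-\eta)\theta}{1+\eta}\,B. \tag{9}
$$

For the first assertion, take $\gamma=1$. The constraint on $e_1$ forces $\lambda_1(M)\ge K$, so distortion at most $K'$ allows us to take $\theta=K/K'$ in (9). For the second assertion, build the instance with $K=1$. Every matrix in $\mathcal O(I_q)$ then satisfies (9) with $\theta=1$.

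It remains to normalize. Multiply each constraint vector by a factor in $[1,1+\eta]$ that makes it rational. Add to $G$ a positive multiple of $I$ that raises the cost of the witness by at most $\eta$, and divide $G$ by $B+\eta$. The witness stays feasible and now costs at most $1$. The lower bound (9) becomes $\gamma+\theta-O(\eta)$. Taking $\eta$ small proves both assertions. ∎

**Proof of Proposition 2.** We may increase $A$ and $K'$ to integers. Apply Lemma 3 with $B=1$ and accuracy $1/(2A)$. Work in $\mathbb R\oplus\mathbb R^n$ with $G=0\oplus I$, and add the constraint vector $(2AK')^{-1/2}e_1$.

If $\varphi$ is satisfiable, write $\Pi=xx^\top$ and put $v=(\sqrt{2AK'},x)$. Then $vv^\top$ has margin $1$ and cost $1$.

Otherwise, let $M$ have margin at least $1$ and distortion at most $K'$. If $M$ has rank one, Lemma 3(ii) with $L_2=0$ shows that its cost is at least $2A$. If it has rank at least two, its range contains a unit vector of $\mathbb R^n$. Its nonzero eigenvalues are at least $\lambda_1(M)/K'\ge2A$, so its cost is again at least $2A$. Making the constraint vectors rational as above loses less than a factor two. ∎

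## 8 Useful Gaussian Bounds

**Lemma 5 [14].** *Let $A\succeq0$, $g\sim\mathcal N(0,I)$ and $t>0$. With probability at least $1-2e^{-t}$,*

$$
|g^\top Ag-\operatorname{Tr}A|\le2\sqrt{t\|A\|\operatorname{Tr}A}+2t\|A\| .
$$

**Lemma 6 [15].** *Let $Y\succeq0$, let $\Gamma$ be a standard Gaussian matrix with $k$ rows, and let $t>0$. With probability at least $1-2e^{-t}$, the square root of every eigenvalue of $\Gamma Y\Gamma^\top$ is within $\|Y\|^{1/2}(\sqrt k+1+\sqrt{2t})$ of $\sqrt{\operatorname{Tr}Y}$.*

To obtain this form, consider the minimum and maximum of $\|Y^{1/2}\Gamma^\top u\|$ over unit vectors $u$. Gordon's inequalities place their expectations within $\sqrt{k\|Y\|}$ of $\mathbb E\|Y^{1/2}g\|$. The Gaussian Poincaré inequality places the latter within $\|Y\|^{1/2}$ of $\sqrt{\operatorname{Tr}Y}$. Both extrema are $\|Y\|^{1/2}$-Lipschitz in $\Gamma$, so Gaussian concentration gives the remaining term.
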